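# Technical Note: Stacking the Deck for Q-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Watkins and Dayan (1992) picture an agent's experience as a deck of cards, and observe that re-using the cards moves Q-learning towards certainty equivalence. This paper asks whether changing only their *order* can do the same. It can, if the dealer looks at them.

Take S states, A actions, rewards in [0,1] and horizon H = 1/(1−γ) ≥ 2. Consider any deck with n cards per state-action pair, where n exceeds H³ by suitable logarithmic factors. A randomized dealer who sorts the cards by their current targets makes one pass of unmodified Q-learning end, with high probability, within Õ(H³/n) of the certainty-equivalence values. On independent samples this gives the minimax rate of Õ(H³/ε²) cards per pair, for ε ≤ 1.

A dealer who does not look cannot match this. Suppose that S ≥ 2H+4, A ≥ 2, the initial values are nonnegative, and ε is below a constant multiple of H. Then every choice of order, learning rates and re-use that is independent of the cards needs Ω(SAH⁴ log A/ε²) updates in the worst case.

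**Keywords.** Q-learning, action-replay process, experience replay, certainty equivalence, discrepancy

## 1. Introduction

Watkins and Dayan (1992) analyse Q-learning by writing each observed transition on a card and playing a game down the deck. They close by describing a continuum. Using each card once is Q-learning. Recycling the cards for ever is certainty equivalence, which solves the empirical model exactly.

The two ends differ by a factor of the horizon H. Up to logarithms, certainty equivalence needs H³/ε² samples per state-action pair for accuracy ε, which is optimal (Azar, Munos & Kappen, 2013). Q-learning needs H⁴/ε² (Li et al., 2024; see Peng, 2026, for a recent bound on trajectories). The known methods that close this gap in the worst case change the update, notably by variance reduction (Wainwright, 2019b; Khamaru et al., 2021; Chen, Lu & Zhang, 2026). Averaging the iterates is asymptotically efficient under a regularity condition on the optimal policy (Li et al., 2023).

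We keep the update and ask whether the gap comes from using each card only once, or from the order of the cards. Theorem 1 shows that a good order removes the gap without any re-use. Theorem 2 shows that, on large state spaces, re-use chosen without looking at the cards needs about H passes to do as well. The lower bound of Li et al. (2024) concerns fresh samples with constant or rescaled linear rates. Ours allows arbitrary rates, update orders, repetitions, target delays and averaging.

Several ingredients have precedents. Lu, Guo and De Sa (2022) order examples to balance the noise in stochastic gradient descent. L'Ecuyer, Lécot and Tuffin (2008) use sorting to reduce variance in Markov chain simulation. Our way of splitting a sorted pile is a form of Owen's (1995) scrambling, and is related to the compactors of Karnin, Lang and Liberty (2016). Refining a reference value in stages follows Wainwright (2019b). The mechanism of the lower bound is the overestimation described by Thrun and Schwartz (1993).

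Section 2 defines the dealers and states the theorems. Section 3 derives them from two groups of lemmas, whose proofs are in the appendix. Section 4 discusses consequences and limits.

## 2. The task for the dealer

A controlled Markov process has S states, A actions, rewards in [0,1] and discount factor 1/2 ≤ γ < 1. Write H = 1/(1−γ), and let Q* be its optimal action values. All norms are maximum norms. The letters c and C denote positive absolute constants, which may change from line to line.

A *card* for the pair (x,a) records a reward r and a next state y. A *deck* has a *pile* of n cards for each pair. It is *sampled* if all its cards are drawn independently from the process. Any deck defines an empirical process, in which action a at state x draws a uniform card from the pile of (x,a). The optimal action values $\hat Q$ of this process are the *certainty-equivalence values*.

Playing a card at rate α makes the usual update

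$$Q(x,a)\leftarrow(1-\alpha)Q(x,a)+\alpha\,[r+\gamma V(y)],\qquad V(y)=\max_b Q(y,b).\tag{1}$$

The quantity r+γV(y) is the card's *target*. Tables that start in [0,H] stay there.

**The sorting dealer.** A sorted pile of two or more cards is *spread* as follows. Couple its first card with its second, its third with its fourth, and so on. For each couple, a fair coin sends one card to an upper pile and the other to a lower pile. An odd card out goes to the lower pile. Both piles are still sorted. Spread each of them in the same way, and place the upper on top of the lower.

Fix δ ∈ (0,1) and a large absolute constant K, and put

$$L=\lceil\log(SAn/\delta)\rceil,\qquad m=\lceil KH^3L\rceil .$$

In each *round*, the top card of every pile is played and discarded. All updates in a round read the table as it stood when the round began. Rounds are grouped into *hands*.

- In hand 0, shuffle each pile uniformly and play mL rounds at rate H/m.
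- In hand j ≥ 1, sort what remains of each pile by current target, spread it, and play $m_j$ rounds at rate $3H/m_j$.

Here $m_j=m$ for j ≤ L, and the lengths double thereafter. The first hand that would leave fewer than n/2 cards in a pile is replaced by a last hand that uses them all. Thus each card is played exactly once, and the rates do not depend on the cards.

**Blind dealers.** A *blind schedule* specifies, for each t = 1,…,T:

- a pair, and the index of a card in its pile, with repetitions allowed;
- a rate $\alpha_t\in[0,1]$;
- a time $\tau_t<t$ whose table supplies V in equation 1.

It also specifies the weights of an average $\bar Q$ of the tables $Q_0,\dots,Q_T$, which is its output. These choices may be random and may depend on S, A, γ and n, but not on the process or the cards.¹

### Theorem 1

*There are absolute constants K and C with the following property. For every deck with n ≥ 8mL, and every initial table in [0,H], the sorting dealer's final table satisfies*

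$$\|Q_n-\hat Q\|\le C\,\frac{H^3L^2}{n}$$

*with probability at least 1−δ over the dealer's randomness. If the deck is sampled, then with probability at least 1−δ,*

$$\|Q_n-Q^*\|\le C\sqrt{\frac{H^3L}{n}}+C\,\frac{H^3L^2}{n}.$$

### Theorem 2

*Let A ≥ 2, S ≥ 2H+4 and $Q_0\ge0$. For every n and every blind schedule of T updates, there is a process with rewards in {0,1} for which, on a sampled deck,*

$$E\|\bar Q-Q^*\|\ge c\,\min\Big\{H,\;H^2\sqrt{\frac{SA\log A}{T}}\Big\}.$$

## 3. The proofs

Both results can be understood through Watkins and Dayan's *action-replay process* (ARP). A player at state x and level t chooses an action a. The player then goes down through the updates of (x,a) made at or before time t, tossing a coin of bias $\alpha_s$ at update s. At the first head, the player collects the reward on that update's card and moves to its next state, at level $\tau_s$. If no head appears, the game ends with reward $Q_0(x,a)$. The discount factor is γ.

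The Q-learning table is the value of this game to a player who knows the deck. A game must last about H moves, so a typical move samples from a window holding about 1/H of a pair's updates. The player profits by choosing actions whose windows happen to be lucky. A blind dealer cannot prevent this. The sorting dealer makes every window an accurate miniature of its pile.

### 3.1. Lemmas

The lemmas are described informally here. The appendix gives exact statements.

**Lemma A** concerns the sorting dealer.

**A.1.** The table stays close to a reference table if the moving averages of the cards' Bellman residuals at that reference are small.

**A.2.** A randomly ordered opening hand brings the error down to order √H. Removing its cards changes the certainty-equivalence values very little. Both facts use a bound on the total variance along a trajectory.

**A.3.** If the sorting targets are accurate to within Δ, any u consecutive cards of a spread pile have discrepancy of order HL + Δ√(uL). The usual square-root fluctuation is now multiplied by the current error, so it shrinks as learning proceeds.

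**Lemma B** concerns blind dealers.

**B.1.** The ARP remains valid with repeated cards and delayed targets, and nonnegative initial values can be replaced by zero.

**B.2.** Along a randomly labelled chain of states, most replayed cards come from short windows, whatever the schedule.

**B.3.** A player who chooses the luckiest window gains at each such move, and descends the deck no faster than a player who acts at random.

### 3.2. The theorems

**Theorem 1.** Let J be the index of the last hand. Since n ≥ 8mL, hands 0 to L use at most n/4 cards from each pile. The doubling rule then gives

$$L<J\le3L,\qquad m_J\ge n/2,\qquad m_{J-1}\ge n/16 .$$

In particular, $m\le m_i$ and $m_j\le 8\cdot2^{j-i}m_i$ for 1 ≤ i ≤ j ≤ J.

We use A.2 for hand 0 and A.3 for every pile in every later hand, each time conditionally on the past. We also use A.2(c) if the deck is sampled. The total failure probability is at most $SAn^3e^{-3L}\le\delta$. Assume that none of these bounds fails.

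Let $\tilde Q$ be the certainty-equivalence values of the cards left after hand 0, with state values $\tilde V$. Let $\Delta_j$ be the distance of the table from $\tilde Q$ at the start of hand j, and let $\Delta_{J+1}$ be the final distance. By A.2(a) and (b),

$$\|\tilde Q-\hat Q\|\le \frac{CL\sqrt{H^3m}}{n},\qquad \Delta_1\le C\sqrt H.\tag{2}$$

Give each card in the pile of (x,a) the residual $r+\gamma\tilde V(y)-\tilde Q(x,a)$. Let $\mu_j$ be the largest absolute mean residual of a pile at the start of hand j. Then $\mu_1=0$. Put $\mu=\max_{j\le J}\mu_j$.

In hand j, each card's sorting target is within $\Delta_j$ of $r+\gamma\tilde V(y)$. So A.1 and A.3, with $\alpha=3H/m_j$, give

$$\Delta_{j+1}\le e^{-3}\Delta_j+H\big[\mu_j+C(\alpha HL+\Delta_j\sqrt{\alpha L})\big].$$

The constant C does not depend on K, and $H\sqrt{\alpha L}\le\sqrt{3/K}$. For large K, the total coefficient of $\Delta_j$ is therefore at most 1/10. Iterating, and using the bound on $m_j/m_i$,

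$$\Delta_{j+1}\le10^{-j}\Delta_1+2H\mu+CH^3L/m_j.\tag{3}$$

It remains to bound μ. Suppose that the cards removed from a pile have total deviation d from its mean. Then the mean of the pile changes by −d divided by the number of cards left. At least n/2 cards are left after each hand j < J, so A.3 gives

$$\mu\le\frac Cn\sum_{j<J}\big(HL+\Delta_j\sqrt{m_jL}\big).$$

Substitute equations 2 and 3, using $m_j\le2m_{j-1}$ for 1 < j < J, and the three bounds

$$\sum_{j<J}10^{1-j}\sqrt{m_j}\le2\sqrt m,\qquad\sum_{j<J}\sqrt{m_j}\le\sqrt{3Ln},\qquad\sum_{j<J}\frac1{\sqrt{m_j}}\le\frac{3L}{\sqrt m}.$$

The result, with C still independent of K, is

$$\mu\le\frac Cn\Big(HL^2+\sqrt{HmL}+\frac{H^3L^{5/2}}{\sqrt m}\Big)+\frac{CHL}{\sqrt n}\,\mu .$$

Since $n\ge8KH^3L^2$, the last coefficient is at most 1/2 for large K. Fix such a K. Then $H\mu\le CH^3L^2/n$.

Finally, $10^{-J}\le1/n$ and $m_J\ge n/2$, so equation 3 gives $\Delta_{J+1}\le CH^3L^2/n$. Together with equation 2, this proves the first claim. Adding A.2(c) proves the second. ∎

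**Theorem 2.** By B.1 we may take $Q_0=0$, at the cost of a factor of two. Let ε be the supremum of the expected error over processes with rewards in {0,1}.

Put ℓ = ⌊H⌋ and q = 1/(2ℓ). Set aside three states: a start $x_0$, an absorbing goal, and an absorbing sink. Actions at the goal earn 1, and all other rewards are 0. Draw distinct states $x_1,\dots,x_\ell$ uniformly from the rest, and let $x_{\ell+1}$ be the goal. Every action at $x_0$ leads to $x_1$. Unused states lead to the sink. We complete the process in two ways.

- In the *lock*, actions $b_1,\dots,b_\ell$ are drawn independently and uniformly. Action $b_j$ leads from $x_j$ to $x_{j+1}$, and the others lead to the sink.
- In the *corridor*, every action at $x_j$ leads to $x_{j+1}$ with probability 1−q, and otherwise to the sink.

Fix an action $a_0$, and put $Y^*=\gamma^{\ell+1}H\ge H/8$. Then $Q^*(x_0,a_0)$ is $Y^*$ in the lock and $(1-q)^\ell Y^*$ in the corridor.

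Play the ARP of the lock from $x_0$ with actions $a_0,b_1,\dots,b_\ell$. Start at a level drawn according to the averaging weights. Let $Y=\gamma^{\ell+1}V_t(\text{goal})$ if the goal is reached at level t, and let Y = 0 if the game ends first. Then $0\le Y\le Y^*$. Wrong actions have table value zero, so

$$EY=E\,\bar Q(x_0,a_0)\ge Y^*-\varepsilon.$$

Here expectations include the random choice of process. We may assume $\varepsilon\le Y^*/3$, since otherwise there is nothing to prove.

For an integer M, let N count those j in 1,…,ℓ for which the update replayed at $x_j$ is among the last M updates of $(x_j,b_j)$ at or below the current level. By B.2, there is an $M\le64T/(HSA)+2$ with

$$E[YN]\ge\ell\,(3EY-Y^*)/4\ge\ell Y^*/4 .$$

By B.3, in the corridor,

$$E\,\bar Q(x_0,a_0)\ge(1-q)^\ell\,E[Y(1+\theta N)],\qquad \theta\ge\frac1{21}\min\Big\{q,\sqrt{\frac{q\log A}{M}}\Big\}.$$

Subtracting the true value gives $\varepsilon\ge(1-q)^\ell(\theta\ell Y^*/4-\varepsilon)$. Since $(1-q)^\ell\ge1/2$ and ℓ ≥ H/2, it follows that $\varepsilon\ge\theta H^2/192$.

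Finally, q ≥ 1/(2H) and $HM\le\max\{128T/(SA),\,4H\}$. Hence

$$\theta\ge c\min\big\{1/H,\ \sqrt{SA\log A/T}\big\},$$

which proves the theorem. ∎

## 4. Discussions and conclusions

The theorems measure Watkins and Dayan's continuum. Suppose that a blind dealer plays kn rounds on a sampled deck, drawing cards uniformly with replacement. With a suitable constant rate, A.2(a) and (c) bound the error by

$$\tilde O\Big(\sqrt{H^3/n}+\sqrt{H^4/(kn)}\Big).$$

The first term is the minimax rate of Azar et al. (2013). Under its hypotheses, Theorem 2 shows that no blind schedule improves the second by more than logarithms. Blind re-use thus needs about H passes to reach the minimax rate, while the sorting dealer needs one. The difference survives charging for the sorting. There are O(L) sorts, so the total work is O(SAnL²), with no extra factor of H.

The first bound in Theorem 1 is of smaller order than the sampling error. For a fixed process and δ = 1/n, it shows that $\sqrt n\,(Q_n-\hat Q)\to0$ in probability. The last iterate therefore inherits any limit law of $\sqrt n\,(\hat Q-Q^*)$, even when optimal actions are tied.

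Prioritized replay (Schaul et al., 2016) also chooses cards by their errors, but it favours large errors. The sorting dealer gives every card one turn, and arranges for high and low targets to cancel quickly.

The results have limits. The sorting dealer stores the deck, needs equal piles with n ≥ 8mL, and comes with a guarantee for values rather than for the greedy policy. Theorem 2 makes no claim for S < 2H+4. Nor does it cover schedules that follow observed trajectories, such as reverse replay (Agarwal et al., 2021), since those depend on the cards. It remains open how few cards a dealer must hold at a time to remove the extra factor of H.

## Notes

1. Blind schedules include uniform replay, random reshuffling, synchronous rounds, Gauss–Seidel sweeps, and target tables refreshed at fixed times.

## Appendix

### Lemma A

#### A.1 Comparison with a reference table

For a table B, give a card (r,y) of the pair (x,a) the residual

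$$g=r+\gamma\max_bB(y,b)-B(x,a).$$

Play rounds at a constant rate α ∈ (0,1]. For each pile put $W_t=\sum_{s\le t}\alpha(1-\alpha)^{t-s}g_s$, where $g_s$ is the residual of the card played in round s. Let w ≥ 0.

*If $W_s\le w$ for all piles and all s ≤ t, then*

$$\max(Q_t-B)\le e^{-\alpha t/H}\max(Q_0-B)^++Hw .$$

*If every pile has mean residual at most w, then the certainty-equivalence values are at most B+Hw. Both statements also hold with the signs of the residuals and of the differences from B reversed.*

**Proof.** This is a one-sided version of the sandwich argument of Wainwright (2019a). Put $D_t=Q_t-B-W_t$ and $d_t=\max D_t$. If round t plays (r,y) at (x,a), then

$$D_t(x,a)=(1-\alpha)D_{t-1}(x,a)+\alpha\gamma\big[V_{t-1}(y)-\max_bB(y,b)\big].$$

The bracket is at most $d_{t-1}+w$. Hence $d_t\le(1-\alpha/H)d_{t-1}+\alpha\gamma w$. Iterate, add $W_t\le w$, and use 1+γH = H.

For the second statement, the deck's Bellman operator maps B+Hw to a table that is at most B+w+γHw = B+Hw. Its fixed point therefore lies below B+Hw. The reversed statements follow in the same way, since the bracket is at least $\min(Q_{t-1}-B)$. ∎

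#### A.2 Randomly drawn cards

*Let L ≥ 1.*

*(a) Play t rounds from a table in [0,H], at a constant rate α > 0 with αHL ≤ 1/4. Draw the cards uniformly, with or without replacement. With probability at least $1-2SAt\,e^{-3L}$,*

$$\|Q_t-\hat Q\|\le He^{-\alpha t/H}+C\sqrt{H^3\alpha L}.$$

*(b) Remove t uniformly chosen cards from each pile, where HL ≤ t ≤ n/2. With probability at least $1-2SAe^{-3L}$, the certainty-equivalence values change by at most $C\sqrt{H^3tL}/n$.*

*(c) For a sampled deck with n ≥ 4HL, with probability at least $1-2SAe^{-3L}$, we have $\|\hat Q-Q^*\|\le C\sqrt{H^3L/n}$.*

Part (c) is essentially due to Azar et al. (2013), whose total-variance argument underlies the proof. Chen et al. (2026) use a similar quadratic potential.

**Proof.** Take as reference the empirical process in (a) and (b), and the real process in (c). Call its optimal values Q° and V°. For a card drawn at (x,a), put $Z=r+\gamma V^\circ(y)\in[0,H]$. This has mean Q°(x,a). Let σ² be its variance.

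For 0 < λ ≤ 1/(2H), define

$$\psi(v)=v(2H-v),\qquad\varphi_\pm(v)=v\pm\lambda\psi(v),\qquad B^\pm=\varphi_\pm(Q^\circ).$$

On [0,H], both $\varphi_\pm$ have slopes in [0,2]. Hence $\max_bB^\pm(y,b)=\varphi_\pm(V^\circ(y))$. Also $\|B^\pm-Q^\circ\|\le\lambda H^2$.

Since ψ is concave and increasing on [0,H], with ψ(0) = 0, we have $\gamma\psi(V^\circ(y))\le\psi(Z)$. So ± the residual at $B^\pm$ is at most

$$G^\pm=\pm\big[\varphi_\pm(Z)-\varphi_\pm(Q^\circ(x,a))\big].$$

Each $G^\pm$ has mean −λσ², variance at most 4σ², and range at most 2H.

Let G be either of them, and take weights $0\le w_s\le\omega$. Bernstein's inequality shows that, for either choice of sign, with probability at least $1-e^{-3L}$,

$$\pm\sum_sw_s(G_s-EG)\le C\Big(\sigma\sqrt{L\textstyle\sum_sw_s^2}+\omega HL\Big).\tag{4}$$

This also holds without replacement. Such draws are negatively associated (Joag-Dev & Proschan, 1983), so the moment generating function of the weighted sum is at most its value for independent draws.

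For (a), the weights of each moving average have sum $\bar w\le1$, and their squares sum to at most $\alpha\bar w$. By equation 4, and then by maximizing over σ, each moving average of G is at most

$$-\lambda\sigma^2\bar w+C\big(\sigma\sqrt{\alpha\bar wL}+\alpha HL\big)\le C\alpha L/\lambda .$$

Applying A.1 to $B^+$ and $B^-$ bounds the error by $He^{-\alpha t/H}+\lambda H^2+CH\alpha L/\lambda$. Take $\lambda=\sqrt{\alpha L/H}$.

For (b), the mean of G over the remaining cards is

$$EG-\frac1{n-t}\sum_{\text{removed}}(G_s-EG)\le-\lambda\sigma^2+\frac Cn\big(\sigma\sqrt{tL}+HL\big)\le C\Big(\frac{tL}{\lambda n^2}+\frac{HL}n\Big).$$

Apply the second statement of A.1 with $\lambda=\sqrt{tL/H}/n$, and use t ≥ HL.

For (c), equation 4 similarly bounds each pile's mean of G by CL/(λn). Apply A.1 with $\lambda=\sqrt{L/(Hn)}$.

In each case the hypotheses ensure that λ ≤ 1/(2H). Union bounds give the stated probabilities. ∎

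#### A.3 Spreading a sorted pile

*Let L ≥ max{1, log n}. Sort a pile of at most n cards by keys in [0,H], and spread it. Let Z be a fixed function from its cards to [0,H], with mean $\bar Z$, that differs from the key by at most Δ. With probability at least $1-2ne^{-3L}$, every run I of u consecutive cards satisfies*

$$\Big|\sum_{I}(Z-\bar Z)\Big|\le C\big(HL+\Delta\sqrt{uL}\big).\tag{5}$$

*On this event, for all t and all α ∈ (0,1],*

$$\Big|\sum_{s\le t}\alpha(1-\alpha)^{t-s}(Z_s-\bar Z)\Big|\le C\big(\alpha HL+\Delta\sqrt{\alpha L}\big).\tag{6}$$

**Proof.** Consider a pile P of p ≥ 2 cards that arises during spreading. Its upper pile has k = ⌊p/2⌋ ≥ p/3 cards. Let $e_P$ be the sum of Z over the upper pile, minus k times the mean of Z over P.

An odd card out contributes at most H/2 to $|e_P|$. The rest of $e_P$ is a sum over couples of half the difference in Z, with independent fair signs. Write Z as the key plus a remainder.

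- The keys contribute at most H/2, because they are sorted.
- The remainders contribute k independent symmetric terms, each of size at most Δ.

By Hoeffding's inequality, conditionally on P,

$$|e_P|\le H+\Delta\sqrt{3pL}$$

with probability at least $1-2e^{-3L}$. Fewer than n piles are split, so this holds for all of them with the stated probability.

Each pile occupies an interval of positions in the final order. Let $h_P$ equal $e_P/k$ on the positions of the upper pile, $-e_P/(p-k)$ on those of the lower pile, and zero elsewhere. This is the change in mean on passing from P to its parts. By telescoping, $Z-\bar Z=\sum_Ph_P$.

The sum of $h_P$ over I is zero unless P straddles an end of I. In that case its size is at most $|e_P|\min\{1,3u/p\}$. The piles that straddle a given end are nested, and their sizes shrink by a factor of at least 3/2 at each step. There are therefore at most CL of them, and over them

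$$\sum\sqrt p\,\min\{1,3u/p\}\le C\sqrt u,$$

as the sum of two geometric series. This proves equation 5.

Let $\Sigma_u$ be the sum of $Z-\bar Z$ over the last min{u,t} positions up to t. The sum in equation 6 equals $\alpha E\Sigma_U$, where U is geometric on 1,2,… with mean 1/α. Equation 5 and $E\sqrt U\le1/\sqrt\alpha$ complete the proof. ∎

### Lemma B

#### B.1 The replay game and the initial values

*For every schedule and deck, $Q_t(x,a)$ is the optimal action value of the ARP at level t. If a blind schedule has expected error at most ε on all processes with rewards in {0,1}, starting from $Q_0\ge0$, then it has expected error at most 2ε on them starting from zero.*

**Proof.** Unroll equation 1 over the updates of (x,a). This expresses $Q_t(x,a)$ as an average of their targets $r_s+\gamma V_{\tau_s}(y_s)$ and of $Q_0(x,a)$. The weights are the probabilities of the first head, and of no head, in the ARP. This is the Bellman equation of the ARP, whose levels strictly decrease. The first claim follows, as in Watkins and Dayan's Lemma A.

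Now fix the transitions on the cards, and write $Q_t[r,Q_0]$ to show the dependence on rewards and initial values. Since the maximum is monotone and subadditive, induction gives

$$Q_t[r,0]\le Q_t[r,Q_0]\le Q_t[r,0]+Q_t[0,Q_0].$$

The same holds for $\bar Q$. The last term is the error on a process with zero rewards, so its expected norm is at most ε. ∎

#### B.2 Most moves use a short window

*In the lock, put D = ⌈4T/ℓ⌉ and M = ⌈8D/(SA)⌉. Then $M\le64T/(HSA)+2$ and*

$$E[YN]\ge\ell\,(3EY-Y^*)/4 .$$

**Proof.** The bound on M follows from ℓ ≥ H/2 and SA ≥ 8.

Call a move *long* if it lowers the level by more than D. The total descent is at most T, so at most ℓ/4 moves are long.

Call a pair *busy at level t* if it has more than M updates at times in (t−D,t]. At most D/M ≤ SA/8 pairs are busy at any level.

Condition on the schedule and on the earlier states, actions and coins. These determine the level at which $x_j$ is entered. The pair $(x_j,b_j)$ is then uniform on at least (S−ℓ−2)A ≥ SA/2 pairs, so it is busy with probability at most 1/4. Hence the number N′ of moves attempted from busy pairs at $x_1,\dots,x_\ell$ has mean at most ℓ/4.

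A completed move that is neither long nor made from a busy pair replays one of the last M updates of its pair. So $N\ge3\ell/4-N'$ whenever Y > 0. Multiply by Y, take expectations, and use $Y\le Y^*$. ∎

#### B.3 Choosing the luckiest window

*Let $X_1,\dots,X_A$ be independent Binomial(M,q) variables, where A ≥ 2 and q ≤ 1/2. Put $\theta=q-E\min_aX_a/M$. Then*

$$\theta\ge\tfrac1{21}\min\big\{q,\sqrt{q\log A/M}\big\}.$$

*With Y and N distributed as in the lock, the corridor satisfies*

$$E\,\bar Q(x_0,a_0)\ge(1-q)^\ell E[Y(1+\theta N)].$$

**Proof.** We start with the second claim. Call a card an *exit* if it leads to the sink.

At state $x_j$ and level t, give each action a window of exactly M distinct cards. The window consists of the cards used in its last M updates up to t, padded if necessary with fresh independent samples. The player chooses an action whose window has fewest exits, breaking ties uniformly. For bookkeeping, a player who draws an exit continues along the chain but forfeits the payoff.

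The piles at $x_j$ are independent of all earlier play. By symmetry, the chosen action is uniform and independent of the past. The states, actions, replayed updates and levels therefore have the same joint law as in the lock. The values $V_t(\text{goal})$ are also the same, since they depend only on the schedule.

Condition on the schedule and on this whole path. The path depends on the piles at $x_j$ only through the action chosen there, so the exit events at different states are independent. By exchangeability, a card in the chosen window is an exit with probability q−θ. Any other card in that pile is an exit with probability q. A completed path thus avoids all exits with probability at least

$$(1-q+\theta)^N(1-q)^{\ell-N}\ge(1-q)^\ell(1+\theta N).$$

By B.1, the optimal ARP value is at least the value of this strategy. This proves the second claim.

For the first, put ν = Mq, so that $M\theta=E\max_a(\nu-X_a)$. The difference $X=X_1-X_2$ has variance v ∈ [ν,2ν] and fourth moment at most v+3v². By Hölder's inequality,

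$$M\theta\ge\tfrac12E|X|\ge\frac{v}{2\sqrt{1+3v}}\ge\tfrac14\min\{\nu,\sqrt\nu\}.$$

Put $\eta=\min\{1/2,\sqrt{\log A/(9\nu)}\}$. If η²ν < 3, the last display gives Mθ ≥ ην/7.

Otherwise we use the reverse Chernoff bound of Klein and Young (2015): if η, q ≤ 1/2 and η²ν ≥ 3, then

$$\Pr[X_1\le(1-\eta)\nu]\ge e^{-9\eta^2\nu}.$$

The right side is at least 1/A. So $\max_a(\nu-X_a)\ge\eta\nu$ with probability at least 1−1/e. This maximum is always at least $\nu-X_1$, and $E(X_1-\nu)^+\le\sqrt\nu/2$. Hence

$$M\theta\ge(1-1/e)\eta\nu-\sqrt\nu/2\ge\eta\nu/3 .$$

In both cases θ ≥ ηq/7, which gives the claim. ∎
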